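# Classical k-Median Below 1 + 2/e, and a Separation from Matroid Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical k-median problem, every vertex of a finite metric space is a client and any vertex may be opened as a center. In the matroid median problem, the open centers must form an independent set of a given matroid. Can the two problems be approximated equally well? We show that they cannot, unless NP ⊆ BPP.

Our main result is a randomized polynomial-time $(1+2/e-10^{-85})$-approximation algorithm for classical k-median. The best previous ratio was $1+2/e+\epsilon$. That ratio is optimal when centers must come from a prescribed set, and this restriction is already a matroid median problem with two types of vertices. The proof uses a discretization theorem and two inequalities from the recent work that reached $1+2/e$. We show that the rounding in that work can be nearly tight only on very regular LP solutions, and that such solutions can be rounded better by opening centers at clients.

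We also prove that matroid median with a partition matroid, whose number of parts is part of the input, is NP-hard to approximate within $1.42$ on tree metrics.

## 1 Introduction

In the k-median problem we are given a finite metric space $(V,d)$, and we must choose $k$ vertices of $V$ as centers. The objective is the sum, over all vertices, of the distance to the nearest center. We call this the *classical* problem. In the *supplier* version, the input specifies separately which points are clients and which may be centers.

Krishnaswamy, Kumar, Nagarajan, Sabharwal and Saha [16] generalized the classical problem to MatroidMedian, where the centers must be independent in a matroid on $V$. They gave a 16-approximation, and remarked that new ideas would be needed to match the ratio for k-median. They also observed that tree metrics, on which k-median is exactly solvable, do not seem to make MatroidMedian easier. This paper addresses both remarks.

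The supplier version is NP-hard to approximate within any constant below $\beta:=1+2/e$ [14], and MatroidMedian inherits this bound. A $(\beta+\epsilon)$-approximation for the supplier version was found in 2026 [19]. It applies to the classical problem too, and to our knowledge no better polynomial-time ratio was known there. So it remained possible that all three problems have the same threshold $\beta$.

### 1.1 Our Results and Techniques

We give a randomized polynomial-time algorithm for classical k-median with ratio $\beta-10^{-85}$ (Theorem 3.1). It follows that, unless NP ⊆ BPP, MatroidMedian cannot be approximated as well as the k-median problem of [16], even with two vertex types (Theorem 4.1).

The numerical gain is very small, and we have not optimized it. Its significance is that it crosses the hardness threshold. The lower bound in the separation is the standard one, and the new ingredient is the algorithm. We do **not** separate MatroidMedian from the supplier version in general metrics.

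The algorithm rounds the natural LP. Informally, a fractional solution is *regular* if each client uses centers that are all about equally far from it, and clients sharing a center have about equal cost. There are two cases.

- **The solution is nearly regular.** We cluster it into bundles, and sometimes move the center of a bundle to the client that defines the bundle. This lowers the fallback distance of nearby clients from three times their LP cost to about twice that cost. The resulting ratio is below $1.71$.

- **The solution is far from regular.** We run a version of the iterative rounding of [19, 12]. We prove a stability result for the inequality behind its analysis: near-equality forces both aspects of regularity. Irregularity persists through the early steps of the rounding, so the potential drops by a constant fraction of the LP value.

Both roundings may open a constant number of extra centers, which we remove at the end.

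We then turn to trees, where we show that MatroidMedian with a partition matroid is NP-hard to approximate within $1.42$ (Theorem 5.1). The number of types is part of the input. The reduction uses the matroid to force some clients off their own vertices, and in this way composes two coverage instances.

### 1.2 Related Work

The first constant factor for k-median is due to Charikar et al. [7]. Later ratios include $3+\epsilon$ [2], $1+\sqrt3+\epsilon$ [18] and $2+\epsilon$ [9]. Byrka et al. [4] introduced an iterative randomized rounding, and the algorithm of [19] refines it to reach $\beta+\epsilon$. Hajiaghayi, Mahdian and Mirrokni [12] gave a version for facility location that opens one center at a time, and strengthened its central inequality. For MatroidMedian, the ratio 16 was improved to 9 [8], 8 [21] and 7.081 [17].

The closest earlier result is by Anand and Lee [1]. They separated classical k-median from the supplier version for algorithms running in time $f(k)\,\mathrm{poly}(n)$, by giving a $1.546$-approximation in that time. Our separation holds in polynomial time.

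Several ideas below come from earlier work.

- Choosing between two roundings according to the spread of the LP distances is from the $1.9999$-approximation of Byrka et al. [5]. So is controlling the number of centers by splitting large deletions and biasing the sampling.
- Bundles and their pairing are from Charikar and Li [8].
- Moving a center to the client that defines its bundle is from Harris et al. [13], who used it for stochastic k-center with a common radius.
- The deletion rule and the basic potential are from [19, 12].

The main new steps are the stability statement (Lemma 3.2) and its use to control the radii of different clients at a shared center.

## 2 Preliminaries

The distance $d$ is rational, nonnegative and symmetric, and satisfies the triangle inequality. For $S\subseteq V$, let $\mathrm{cost}(S)=\sum_{u\in V}d(u,S)$. Let $\mathsf{Opt}_k$ be the least cost of a set of at most $k$ vertices. We call a vertex a *client* when discussing its connection cost. A partition matroid divides $V$ into *types*, each with a *budget* on its number of open centers. We write $x_+=\max(x,0)$.

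### 2.1 The LP Relaxation and Its Discretization

The natural relaxation is
$$\min\sum_{u,i\in V}d(u,i)x_{ui}\quad\text{subject to}\quad\sum_i x_{ui}=1,\quad 0\le x_{ui}\le y_i\le1,\quad\sum_i y_i\le k .$$
Its value is at most $\mathsf{Opt}_k$.

For an integer $\Delta$, put $g=1/\Delta$. A *discrete solution* is a collection $U_0$ of at least $\Delta$ *copies* of vertices, each of mass $g$. Let $F_u$ consist of the $\Delta$ copies nearest to $u$, and set
$$L_u=g\sum_{i\in F_u}d(u,i),\qquad L=\sum_uL_u .$$

LEMMA 2.1. ([19, Section 3], applied to an optimal LP solution) *For every $\eta>0$ and every sufficiently large even constant $\Delta$, a random discrete solution with $|U_0|\le\Delta k+3$ and $\mathbb E[L]\le(1+\eta)\mathsf{Opt}_k$ can be computed in expected polynomial time.*

### 2.2 Two Standard Tools

LEMMA 2.2. (Dependent rounding [20, 8]) *Given $z\in[0,1]^m$, one can efficiently sample $X\in\{0,1\}^m$ with the following properties.*

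1. *$\mathbb E[X]=z$, and $\sum_jX_j$ is the floor or the ceiling of $\sum_jz_j$.*
2. *$\mathbb E[X_jX_l]\le z_jz_l$ for $j\ne l$.*
3. *$\mathbb E\prod_j(1-\pi_jX_j)\le\prod_j(1-\pi_jz_j)$ for all $\pi\in[0,1]^m$.*
4. *For prescribed disjoint pairs $\{j,l\}$ with $z_j+z_l\ge1$, we always have $X_j+X_l\ge1$.*

LEMMA 2.3. ([3]) *Fix $\alpha,\eta>0$. There is a polynomial-time $(1+\eta)$-approximation for classical k-median on instances with $\mathsf{Opt}_{k-1}>(1+\alpha)\mathsf{Opt}_k$.*

### 2.3 The Comparison Inequality

For $v,y\in[0,1]$, define
$$A(v)=1+2\int_0^1(1-e^{-tv})\,dt,\qquad P(v)=\tfrac12A'(v),\qquad a(v,y)=A(v)+2P(v)(y-v).$$
The function $A$ is concave, with $A(1)=\beta$ and $P(1)=1-2/e$. Throughout $[0,1]$ we have $1/4<P(v)\le1/2$ and $1\le A(y)\le a(v,y)\le2$.

Put $K(v)=3-A(v)-(4+2v)P(v)$, so that $K(1)=10/e-4>-1/3$. Expanding around $y=v$ and using $(1+v)A(v)+2vP(v)=1+3v$ gives
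$$1+3y-(1+y)a(v,y)-2P(v)y=K(v)(y-v)-2P(v)(y-v)^2.\tag{2.1}$$

Let $i$ and $t$ be independent uniform indices from a finite set. Consider numbers $D_i,R_i\ge0$ and $s_i,q_{ti}\in[0,1]$ with $\mathbb E_iD_i=1$. Write $P=P(v)$. These data are *admissible for $v$* if
$$R_i(1-Pq_{ti})\le D_i+D_t\qquad\text{whenever }q_{ti}<1.\tag{2.2}$$
Put $\rho_i=\mathbb E_tq_{ti}$, $\sigma_i=D_i+1-(1-\rho_i)R_i$ and $\mu=A(v)-1-2vP$. Define
$$\mathcal E_{v,y}=\mathbb E_i\Big[-(1-Ps_i)\sigma_i+\rho_i\big(\mu D_i+(2-s_i)Py(D_i+1)\big)-\mathbb E_t(1-q_{ti})\big(D_t-a(v,y)D_i\big)_+\Big].\tag{2.3}$$
For fixed data, this expression is nondecreasing in $y$.

LEMMA 2.4. *The following hold for admissible data.*

(a) ([19, Theorem 4.1], in the form of [12, Theorem 3.4]) *$\mathcal E_{v,y}\le2P(v)(y-v)^2/y$ for all $v\in[0,1]$ and $y\in(0,1]$.*

(b) ([12, Lemma 3.5]) *For $v=1$, $\mathcal E_{1,1}\le-\frac1{100}\mathbb E_i[\rho_i^2D_i]$.*

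## 3 The Rounding Algorithm for k-Median

Fix the constants
$$\zeta=10^{-3},\qquad\gamma=10^{-12},\qquad\tau=10^{-42},\qquad\eta=\tau^2/100 .$$
Choose an even $\Delta\ge10/\tau^2$ that is large enough for Lemma 2.1, and compute $U_0$. Until Section 3.3, expectations are conditional on $U_0$.

Give each copy $i$ a real *label* $\lambda_i$. A copy $i\in F_u$ is *regular for $u$* if
$$|d(u,i)-L_u|\le\zeta L_u\qquad\text{and}\qquad|\lambda_i-L_u|\le\zeta L_u .$$
Let $\iota_u$ be the mass of the copies in $F_u$ that are not regular for $u$. Choose the labels to minimize the *irregularity*
$$I=\sum_uL_u\iota_u .$$
Each label can be optimized separately, by finding a point that lies in the heaviest collection of given weighted intervals. We use Case I if $I\le\gamma L$, and Case II otherwise.

### 3.1 Case I: Nearly Regular Solutions

**Step (i): Defining Cores.** A client $u$ is *good* if $L_u>0$ and $\iota_u\le\zeta$. Otherwise it is *bad*. Thus $\sum_{u\text{ bad}}L_u\le I/\zeta$. Each client gets a *core* $K_u\subseteq F_u$ and a radius $\varrho_u$.

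- If $u$ is good, $K_u$ consists of the copies regular for $u$, and $\varrho_u=(1+\zeta)L_u$.
- If $u$ is bad, $K_u$ consists of the copies of $F_u$ within distance $L_u/\zeta$, and $\varrho_u=L_u/\zeta^2$.

OBSERVATION 3.1. *Every core $K_u$ has mass at least $1-\zeta$. It lies within distance $\varrho_u$ of $u$, and within $\zeta\varrho_u$ if $u$ is bad. Moreover, $g\sum_{i\in F_u\setminus K_u}d(u,i)\le2\zeta\varrho_u$.*

For a bad client, this follows from Markov's inequality and $L_u=\zeta^2\varrho_u$. For a good client, the core accounts for at least $(1-\zeta)^2L_u$ of its cost.

**Step (ii): Forming Bundles.** Scan the clients in nondecreasing order of $\varrho_u$. If an earlier representative lies within $2\varrho_u$ of $u$, let $\mathrm{rep}(u)$ be one such representative. Otherwise make $u$ a *representative*, with $\mathrm{rep}(u)=u$.

For a representative $w$, let $\ell_w>2\varrho_w$ be the distance to the nearest other representative, or $\infty$ if there is none. Its *bundle* is
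$$B_w=\{i\in F_w:d(w,i)<\ell_w/2\}.$$
The bundles are disjoint, and $K_w\subseteq B_w$. Pair the representatives greedily, always matching the two closest unmatched ones.

**Step (iii): Opening Centers.** The *items* are the bundles and the copies outside all bundles. Apply Lemma 2.2 to their masses, requiring at least one bundle from each matched pair. Choose a uniformly random copy from each selected item.

If a chosen copy lies in the core of a good representative $w$, then with probability $1/3$ we open $w$ in its place. Every other chosen copy is opened where it is. Given the selected items, all these choices are independent. The resulting set $S$ has at most $\lceil g|U_0|\rceil\le k+1$ centers.

CLAIM 3.1. *For every client $u$,*
$$\mathbb E[d(u,S)]\le\mathbb E[\min\{d(u,S),3\varrho_u\}]+12\zeta\varrho_u .$$

*Proof.* Let $w=\mathrm{rep}(u)$. If a copy of $K_w$ is chosen, then $d(u,S)\le3\varrho_u$. In any case $d(u,S)\le2\varrho_u+d(w,S)$. So it suffices to bound the contribution to $\mathbb E[d(w,S)]$ of the outcomes in which no copy of $K_w$ is chosen.

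Outcomes that choose a copy of $B_w\setminus K_w$ contribute at most $2\zeta\varrho_w$, by Observation 3.1. By the same observation, $B_w$ is left unselected with probability $g|F_w\setminus B_w|\le4\zeta\varrho_w/\ell_w$. This probability is zero if $\ell_w=\infty$.

If $\ell_w$ is finite, then $w$ or its nearest representative belongs to a matched pair of length at most $\ell_w$. One bundle of that pair opens a center within $\ell_w/2$ of its representative. Hence $d(w,S)\le\frac52\ell_w$ always. The total contribution is at most $12\zeta\varrho_w\le12\zeta\varrho_u$. ■

LEMMA 3.1. *$\mathbb E[\mathrm{cost}(S)]\le1.7L+4I/\zeta^3$. In Case I this is at most $1.704L$.*

*Proof.* By Claim 3.1, a bad client pays at most $4L_u/\zeta^2$ in expectation. The bad clients therefore pay at most $4I/\zeta^3$ in total.

Fix a good client $u$. Let
$$p_1=\Pr[d(u,S)>\varrho_u],\qquad p_2=\Pr[d(u,S)>(2+3\zeta)\varrho_u].$$
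Let $N$ be the set of good representatives $w$ such that $K_w\cap K_u\neq\emptyset$ or $w=\mathrm{rep}(u)$.

Every $w\in N$ is within $(2+3\zeta)\varrho_u$ of $u$. This is clear for $\mathrm{rep}(u)$. If $i\in K_w\cap K_u$, then $(1-\zeta)L_w\le\lambda_i\le(1+\zeta)L_u$. Hence $\varrho_w\le(1+3\zeta)\varrho_u$, and $d(u,w)\le\varrho_u+\varrho_w$. This is the only use of the labels in Case I.

For $w\in N$ put $m_w=g|K_w\cap K_u|$, and let $m=\sum_{w\in N}m_w\le1$. The other copies of $K_u$ have mass at least $1-\zeta-m$ and are never moved.

The core of $w\in N$ supplies a center within $\varrho_u$ with probability at least $2m_w/3$. It supplies one within $(2+3\zeta)\varrho_u$ with probability at least $(1-\zeta+2m_w)/3$. Apply Lemma 2.2(3), and separate off the unmoved mass in each item using $x-x'\le xe^{-x'}$ for $x\in[0,1]$ and $x'\ge0$. This gives
$$p_1\le e^{\zeta-1+m}\prod_{w\in N}\Big(1-\frac{2m_w}3\Big),\qquad p_2\le e^{\zeta-1+m}\prod_{w\in N}\frac{2-2m_w+\zeta}3 .$$
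In particular, $p_1\le e^{\zeta-2/3}$. There are three cases.

1. *$\mathrm{rep}(u)$ is bad.* Its core lies within $(2+\zeta)\varrho_u$ of $u$. So $p_2\le\zeta$, and $p_1+p_2<0.52$.

2. *$\mathrm{rep}(u)$ is good and $|N|=1$.* The function $e^m(5-4m)$ is largest at $m=1/4$. So
$$p_1+p_2\le e^{\zeta-1}e^m\,\frac{5-4m+\zeta}3\le e^{\zeta-1}\Big(\frac43e^{1/4}+\zeta\Big)<0.64 .$$

3. *$|N|\ge2$.* We have $e^{m_w}(2-2m_w+\zeta)/3\le2/3+\zeta$ for each $w$. So
$$p_1+p_2\le e^{\zeta-1}\big(e^{1/3}+(2/3+\zeta)^2\big)<0.679 .$$

Finally, $\mathbb E[\min\{d(u,S),3\varrho_u\}]\le(1+p_1+p_2+3\zeta)\varrho_u$. Claim 3.1 now gives
$$\mathbb E[d(u,S)]\le(1.679+15\zeta)(1+\zeta)L_u\le1.7L_u .\qquad■$$

### 3.2 Case II: Irregular Solutions

We first determine when the comparison inequality can be nearly tight. Call an index $i$ *deviant* if $|D_i-1|>\zeta/2$ or $|R_i-2|>\zeta$.

LEMMA 3.2. *Suppose the data are admissible for $v=1$, and a fraction $f$ of the indices are deviant. Then $\mathcal E_{1,1}\le-10^{-10}\zeta^2f^2$.*

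*Proof.* Let $\omega=-\mathcal E_{1,1}$, which is nonnegative by Lemma 2.4. We may assume $\omega\le1$. Lemma 2.4(b) and Cauchy–Schwarz give
$$\mathbb E_i[\rho_iD_i]\le10\sqrt\omega.\tag{3.4}$$

Here $P=1-2/e$, $\beta=2-P$ and $\mu=1-3P$. Put $\sigma_{ti}=D_i+D_t-(1-q_{ti})R_i$. By (2.2) we have $\sigma_{ti}\ge0$, and clearly $\mathbb E_t\sigma_{ti}=\sigma_i$. Let $Z_i$ be the expression in square brackets in (2.3). Then
$$Z_i\le-(1-P)\sigma_i+\rho_i\big((1-P)D_i+2P\big)-\mathbb E_t(1-q_{ti})(D_t-\beta D_i)_+ .\tag{3.5}$$
We claim that every index satisfies
$$Z_i\le-\frac{\sigma_i+\rho_i}{20}+19\rho_iD_i.\tag{3.6}$$

If $D_i\ge1/30$, drop the last term of (3.5) and use $2P+1/20\le18D_i$.

Now suppose $D_i<1/30$. By (2.2),
$$(1-P)(1-q_{ti})R_i\le D_i+(1-q_{ti})D_t .$$
Averaging over $t$ gives $\mathbb E_t(1-q_{ti})D_t\ge(1-P)(1-\sigma_i)-PD_i$. So the expectation subtracted in (3.5) is at least $(1-P)(1-\sigma_i)-2D_i$. Therefore
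$$Z_i\le-(1-3P)+(3-P)D_i<-0.11 .$$
Since $\sigma_i+\rho_i\le2+1/30$, this proves (3.6).

Averaging (3.6) and using (3.4) gives $\mathbb E_i[\sigma_i+\rho_i]\le20\omega+3800\sqrt\omega$. Define $\delta_i=\sigma_i+2\rho_i(D_i+1)$. Its mean satisfies $\bar\delta\le7660\sqrt\omega$.

Consider an index with $\delta_i<1$. Then $\rho_i<1/2$, and $\sigma_i\ge0$ implies $R_i\le2(D_i+1)$. Since $D_i+D_t-R_i=\sigma_{ti}-q_{ti}R_i$, we get $\mathbb E_t|D_i+D_t-R_i|\le\delta_i$. Hence
$$|D_i+1-R_i|\le\delta_i\qquad\text{and}\qquad\mathbb E_t|D_t-1|\le2\delta_i.\tag{3.7}$$
The second bound also holds when $\delta_i\ge1$, because its left side is at most 2. Thus $\mathbb E_t|D_t-1|\le2\bar\delta$.

By (3.7), a deviant index has $|D_i-1|>\zeta/2$ or $\delta_i>\zeta/2$. Markov's inequality gives $f\le6\bar\delta/\zeta\le10^5\sqrt\omega/\zeta$. ■

We now describe the rounding. Fix $\epsilon$, the reciprocal of an integer, with $28\epsilon\Delta\le\tau^2/5$. Put $\Lambda=1+2/\epsilon$.

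The algorithm maintains a set $O$ of open centers, a set $U$ of live copies, and a set $T_u\subseteq F_u\cap U$ for each client. Initially $O$ is one arbitrary vertex, $U=U_0$ and $T_u=F_u$. Write
$$y_u=g|T_u|,\qquad c_u=g\sum_{i\in T_u}d(u,i),\qquad b_u=d(u,O),\qquad C=\sum_uc_u,\qquad W=\sum_uy_uc_u .$$
Initially $C=W=L>0$, and neither $C$ nor $W$ ever increases. We repeat the following steps while $|U|\ge\Delta$, and then output $O$ together with the vertices of all live copies.

**Step (i): Setting Parameters.** If $W>(1-\tau)L$, call the state *early*, and set $v=1$ and $\kappa=\tau$. Otherwise call it *late*, and set $v=W/C$ and $\kappa=0$. (If $C=0$, take $v=1$.) Let $P=P(v)$ and $a_u=a(v,y_u)-\kappa y_u$.

**Step (ii): Building the Deletion Rule.** Consider $i\in U$. If at least $\Delta$ live copies are at distance zero from $i$, set $r_i=0$. In this case set $q_{hi}=1$ for $\Delta$ of these copies $h$, including $i$, and $q_{hi}=0$ for all other $h$. Otherwise let $r_i>0$ be the least value for which the numbers
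$$q_{hi}=\min\Big\{1,\frac{(1-d(h,i)/r_i)_+}{P}\Big\}\qquad(h\in U)$$
sum to $\Delta$. It exists by continuity. In both cases $q_{ii}=1$ and $g\sum_hq_{hi}=1$, and
$$d(h,i)\le r_i(1-Pq_{hi})\ \text{ if }q_{hi}>0,\qquad d(h,i)\ge r_i(1-Pq_{hi})\ \text{ if }q_{hi}<1.\tag{3.8}$$

**Step (iii): Opening and Deleting.** For $h\in U$, put
$$M_h=g\sum_iq_{hi},\qquad\theta_h=\min\{1,\Lambda/M_h\},\qquad\xi_h=1-\theta_hM_h,\qquad\nu_h=\frac g{\theta_h}\,(1-\epsilon\,\mathrm{sign}\,\xi_h).$$
Pick $h$ with probability proportional to $\nu_h$, and add its vertex to $O$. Use Lemma 2.2 to delete each $i\in U$ with probability $\theta_hq_{hi}$.

**Step (iv): Updating Clients.** Remove the deleted copies from every $T_u$. If $h$ was in $T_u$ at the start of the iteration, also remove from $T_u$ every $i$ with $a_ud(u,i)\ge d(u,O)$, where $O$ now includes $h$.

Since $\theta_hM_h\ge g$, every iteration deletes a copy. So there are at most $|U_0|$ iterations.

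For a function $X$ of the state, define its *drift* to be $\sum_h\nu_h\,\mathbb E[X'-X\mid h]$, where $X'$ is its value after the iteration. A function whose drift is never positive is a supermartingale.

LEMMA 3.3. *There is an absolute constant integer $s\ge1$ such that, with probability at least $1-\eta/4$, the output has at most $k+s$ centers.*

*Proof.* Let $X$ be $g|U|+1$ plus the number of iterations so far. Initially $X\le k+2$, and the output has at most $X+\Delta$ centers.

Given $h$, the change in $X$ has mean $\xi_h$, and it equals $\xi_h$ rounded up or down to a multiple of $g$. So it never has the opposite sign to $\xi_h$. Its absolute value is at most $\Lambda$, and hence its second moment is at most $\Lambda|\xi_h|$.

Let $J=\sum_h(g/\theta_h)|\xi_h|$. We have $\sum_hM_h=|U|$, and $|\xi_h|=\Lambda-1$ whenever $\theta_h<1$. Therefore
$$\sum_h\frac g{\theta_h}\xi_h=g\sum_h\Big(\frac1{\theta_h}-1\Big)\le\frac J{\Lambda-1}=\frac{\epsilon J}2 .$$
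The bias in $\nu_h$ subtracts $\epsilon J$, so the drift of $X$ is at most $-\epsilon J/2$.

Put $t=\epsilon/(4\Lambda)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the drift of $e^{tX}$ is at most
$$e^{tX}(-t\epsilon/2+2t^2\Lambda)J=0 .$$
By Markov's inequality, the final value of $X$ exceeds $k+2+t^{-1}\ln(4/\eta)$ with probability at most $\eta/4$. ■

To bound the cost, define the potentials
$$\phi_u=a_uc_u+(1-y_u)b_u,\qquad\Phi=\sum_u\phi_u+\kappa(1-\tau)L .$$
Equivalently,
$$\Phi=\sum_u\big[a(v,y_u)c_u+(1-y_u)b_u\big]-\kappa\big(W-(1-\tau)L\big).\tag{3.9}$$

OBSERVATION 3.2. *Initially $\Phi=(\beta-\tau^2)L$. At the end, the output costs at most $\Phi$. Resetting $v$ and $\kappa$ after an iteration never increases $\Phi$.*

*Proof.* The first statement follows from (3.9).

The output contains $O$ and $T_u$, so client $u$ pays at most $c_u+(1-y_u)b_u$. Also $a_u\ge a(v,0)\ge1$, because $\kappa\le2P$. This gives the second statement.

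The parameters change only when the new state is late. The last term of (3.9), including its sign, is then nonnegative, so setting $\kappa=0$ does not increase $\Phi$. If $C=0$, the choice of $v$ is irrelevant. Otherwise
$$\sum_ua(v,y_u)c_u=C\,a(v,W/C)\ge C\,A(W/C),$$
with equality at $v=W/C$. ■

A client $u$ with $c_u>0$ defines comparison data on the index set $T_u$. The numbers $q_{ti}$ are those of Step (ii), and
$$D_i=\frac{y_ud(u,i)}{c_u},\qquad R_i=\frac{y_ur_i}{c_u},\qquad s_i=\frac{\sum_{h\in U\setminus T_u}q_{hi}^2}{\sum_{h\in U\setminus T_u}q_{hi}},$$
with $s_i=0$ if the denominator vanishes. These data are admissible for $v$, by (3.8) and the triangle inequality. Write $\mathcal E^u_{v,y}$ for their expression (2.3).

The next lemma adapts the calculation in [12, Lemma 3.3] to our update. Its proof is in Appendix A.

LEMMA 3.4. *With $v$ and $\kappa$ held fixed, the drift of $\phi_u$ is at most*
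$$\big[K(v)(y_u-v)-2P(y_u-v)^2+y_u\mathcal E^u_{v,y_u}+3\kappa+g\big]c_u+14\epsilon\Delta L_uy_u .$$
*The first term is read as zero when $c_u=0$.*

The term $3\kappa c_u$ is the price of starting the potential below $\beta L$. We now show that irregularity pays for it.

LEMMA 3.5. *In every early state with $|U|\ge\Delta$,*
$$\sum_{u:\,c_u>0}y_uc_u\,\mathcal E^u_{1,1}\le-4\tau L .$$

*Proof.* Let $f_u$ be the fraction of deviant indices in $T_u$, with $f_u=0$ if $c_u=0$. Give each live copy the trial label $r_i/2$, and label the deleted copies arbitrarily. Let $\iota'_u$ be the irregular mass of $u$ under these labels. We claim that
$$L_u\iota'_u\le y_uc_uf_u+\frac4\zeta\,(L_u-y_uc_u).\tag{3.10}$$

This is immediate if $y_uc_u\le(1-\zeta/4)L_u$. Otherwise both $y_u$ and $c_u/L_u$ lie in $[1-\zeta/4,1]$. For a non-deviant $i\in T_u$, both $d(u,i)$ and $r_i/2$ lie within a factor $1\pm\zeta/2$ of $c_u/y_u$. So they lie within a factor $1\pm\zeta$ of $L_u$, and $i$ is regular for $u$. Hence $\iota'_u\le1-y_u+y_uf_u$, which gives $L_u\iota'_u\le y_uc_uf_u+2(L_u-y_uc_u)$. This proves (3.10).

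The original labels minimized $I$, and $L-W<\tau L$. Summing (3.10) therefore gives
$$\gamma L<I\le\sum_uy_uc_uf_u+4\tau L/\zeta .$$
Thus $\sum_uy_uc_uf_u\ge\gamma L/2$. By Cauchy–Schwarz and $W\le L$, we get $\sum_uy_uc_uf_u^2\ge\gamma^2L/4$. Lemma 3.2 finishes the proof, since $10^{-10}\zeta^2\gamma^2/4=25\tau$. ■

LEMMA 3.6. *In Case II, the expected cost of the output is at most $(\beta-\tau^2/2)L$.*

*Proof.* Let $Y=\sum_uL_uy_u$. We first show that the drift of $\Phi$ is at most $gC+14\epsilon\Delta Y$. By Observation 3.2, it suffices to sum the bounds of Lemma 3.4 and check that the remaining terms have nonpositive total.

In a late state, $\kappa=0$. Lemma 2.4(a) bounds the remaining terms by
$$K(v)\sum_u(y_u-v)c_u=K(v)(W-vC)=0 .$$

In an early state, we have $\mathcal E^u_{1,y_u}\le\mathcal E^u_{1,1}$ and $C-W\le\tau L$. Lemma 3.5 bounds the remaining terms by
$$\tfrac13(C-W)-4\tau L+3\tau C\le0 .$$

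Next, every live copy $i$ satisfies $\sum_h\nu_h\theta_hq_{hi}\ge1-\epsilon\ge1/2$. So the drifts of $C$ and $Y$ are at most $-C/2$ and $-Y/2$. It follows that
$$\Phi+2gC+28\epsilon\Delta Y$$
is a supermartingale. Its initial value is at most $(\beta-\frac35\tau^2)L$, and its final value is at least the cost of the output. The number of iterations is bounded, so optional stopping applies. The spare $\tau^2L/10$ covers finite-precision arithmetic (Appendix B). ■

### 3.3 Removing the Extra Centers

By Lemmas 2.1, 3.1 and 3.6, the algorithm has expected cost at most $(1+\eta)(\beta-\tau^2/2)\mathsf{Opt}_k$. By Markov's inequality, with probability at least $\eta/2$ its cost is at most $1+\eta$ times this bound. Combining this with Lemma 3.3, with probability at least $\eta/4$ we obtain
$$|S|\le k+s\qquad\text{and}\qquad\mathrm{cost}(S)\le(1+\eta)^2(\beta-\tau^2/2)\mathsf{Opt}_k.\tag{3.11}$$
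Polynomially many independent runs, each with a polynomial time limit, make the failure probability exponentially small.

If $k\le s$, solve the instance by enumeration. Otherwise fix $\alpha>0$ with $(1+\alpha)^s\le1+\eta$. Run the algorithm above with budget $k-s$. Also run the algorithm of Lemma 2.3, within its time bound, for every budget $k'\in\{k-s+1,\dots,k\}$. Return the cheapest solution found that has at most $k$ centers.

Suppose some such $k'$ has $\mathsf{Opt}_{k'-1}>(1+\alpha)\mathsf{Opt}_{k'}$, and take the largest one. Then $\mathsf{Opt}_{k'}\le(1+\eta)\mathsf{Opt}_k$, and Lemma 2.3 gives ratio $(1+\eta)^2$.

If there is no such $k'$, then $\mathsf{Opt}_{k-s}\le(1+\eta)\mathsf{Opt}_k$. In this case (3.11) gives ratio
$$(1+\eta)^3(\beta-\tau^2/2)\le\beta-\tau^2/10 .$$

THEOREM 3.1. *Consider classical k-median, in which every vertex is a client and may be opened. There is a randomized polynomial-time algorithm that opens at most $k$ centers and, with high probability, has cost at most $(1+2/e-10^{-85})\,\mathsf{Opt}_k$.*

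## 4 The Separation from MatroidMedian

This section and the next use Feige's hardness result for maximum coverage, in a form that applies to subfamilies of every size.

LEMMA 4.1. ([11]; see [10] for this form) *Fix $\delta>0$. Given an integer $k$ and a family $\mathcal S$ of $m$ sets with union $E$, where $|E|=n$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ sets cover $E$.*
- *No: for every $t\ge0$, any $t$ sets leave at least $(e^{-t/k}-\delta)n$ elements uncovered.*

The second condition is vacuous for $t\ge k\ln(1/\delta)$.

We recall the reduction of [14], written for two types. Create a red vertex for each set, and $M=\lceil m/\delta\rceil$ blue vertices for each element. Distinct vertices of the same colour are at distance 2. A red and a blue vertex are at distance 1 if the set contains the element, and at distance 3 otherwise. This is a metric. Give the red type budget $k$ and the blue type budget 0.

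In the Yes case, the optimum is at most $Mn+2m\le(1+2\delta)Mn$. In the No case, it is at least $(\beta-2\delta)Mn$. So every constant ratio below $\beta$ is NP-hard to achieve. Together with Theorem 3.1, this gives:

THEOREM 4.1. *Unless* NP ⊆ BPP, *the infimum of the randomized polynomial-time approximation ratios is strictly larger for* MatroidMedian *than for classical k-median. This holds even for partition matroids with two types.*

## 5 MatroidMedian on Trees

Take an instance of Lemma 4.1, and put $w=0.21$. We build a tree with unit edge lengths. It has a root, a layer of *hubs* adjacent to the root, and weighted leaves adjacent to the hubs. For now, only the leaves contribute to the cost.

- For each $S\in\mathcal S$ there is a hub $h(S)$. It has leaves $\ell(S,1),\dots,\ell(S,k)$, each of weight $w/k^2$.
- For all $S,T\in\mathcal S$ and $i\in\{1,\dots,k\}$ there is a hub $h(S,i,T)$. For each $(x,x')\in S\times T$, it has a leaf of weight $1/n^2$ labelled $(x,x')$.

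The types and budgets are as follows.

1. The root is a type, with budget 1.
2. The hubs $h(S)$ form a type, with budget $k$.
3. For each $(S,i)$, the leaf $\ell(S,i)$ and the hubs $h(S,i,T)$, for all $T$, form a type with budget 1.
4. For each $(x,x')$, the leaves with that label form a type. Its budget is one less than its size.

A leaf that is not open has connection distance 1 if its hub is open, and at least 2 otherwise.

CLAIM 5.1. *In the Yes case, there is a solution that opens the root and costs at most $1+w$.*

*Proof.* Let $S_1,\dots,S_k$ cover $E$. Open the root, the hubs $h(S_j)$, and the hubs $h(S_j,i,S_i)$ for all $i$ and $j$. Open every leaf $\ell(S,i)$ whose set $S$ is not in the cover. The remaining leaves of this form cost at most $w$ in total.

Every label occurs below an open hub. Keep one such leaf closed for each label, and open the others. This costs 1. ■

LEMMA 5.1. *In the No case, every solution costs at least $1.7199-2\delta$.*

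*Proof.* Fix a solution. Let $kz_S$ be the number of open hubs of the form $h(S,i,T)$, and put
$$z=\frac1k\sum_S(1-e^{-z_S}).$$

By the type-3 budgets, at least $kz_S$ leaves below $h(S)$ are closed. They cost at least $wz_S/k$ if $h(S)$ is open, and at least $2wz_S/k$ otherwise. For all $t\ge0$,
$$2t\ge2(1-e^{-t})\qquad\text{and}\qquad t\ge2(1-e^{-t})-(1-\ln2).$$
At most $k$ hubs $h(S)$ are open. So the leaves $\ell(S,i)$ cost at least $2wz-w(1-\ln2)$ in total.

Every label has a closed leaf. Thus the labelled leaves cost at least $1+p$, where $p$ is the fraction of labels that occur below no open hub.

Fix $x\in E$. The open hubs $h(S,i,T)$ with $x\in S$ involve at most $k\sum_{S\ni x}z_S$ sets $T$. Applying the No condition to the second coordinate of the labels gives
$$p\ge\frac1n\sum_{x\in E}\exp\Big(-\sum_{S\ni x}z_S\Big)-\delta .$$

Now pick each set $S$ independently with probability $1-e^{-z_S}$. The average above is the expected fraction of elements left uncovered, and the expected number of picked sets is $kz$. By the No condition and Jensen's inequality, the average is at least $e^{-z}-\delta$. Hence $p\ge e^{-z}-2\delta$.

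Finally, $e^{-z}+2wz\ge2w(1-\ln(2w))$ for all $z$. The total cost is therefore at least
$$1+2w(1-\ln(2w))-w(1-\ln2)-2\delta\ge1.7199-2\delta .\qquad■$$

It remains to remove the weights. Multiply them by a polynomially bounded integer $M$, chosen so that they become integers and the number of hubs is at most $\delta M$. Attach to each leaf of weight $j$ another $j-1$ vertices by edges of length zero, and put these new vertices in a type with budget 0. Now let every vertex be a client.

The Yes optimum is at most $(1.21+\delta)M$, since each hub is within distance 1 of the open root. The No optimum is at least $(1.7199-2\delta)M$. Since $1.7199/1.21>1.421$, we obtain:

THEOREM 5.1. *On tree metrics with nonnegative edge lengths, it is NP-hard to approximate* MatroidMedian *within a factor of $1.42$. This holds for partition matroids whose number of types is part of the input.*

In contrast, k-median on trees is solvable in polynomial time [15]. In general metrics, it remains open whether MatroidMedian has a $(\beta+\epsilon)$-approximation. The exact threshold for classical k-median also remains open.

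## A Proof of Lemma 3.4

Drop the subscript $u$ from $T$, $y$, $c$, $b$ and $\phi$. Write $d_i=d(u,i)$, $a=a(v,y)$ and $\tilde a=a-\kappa y$. For $h\in U$, let
$$b_h=\min\{b,d_h\},\qquad x_h=g\sum_{i\in T}q_{hi},\qquad z_h=g\sum_{i\in T}q_{hi}d_i .$$
If $T$ is empty, then $\phi=b$ cannot increase. So assume $y>0$.

For each $h$ we will find a number $H_h$ with $\mathbb E[\phi'-\phi\mid h]\le\theta_hH_h$. The drift is then at most
$$g\sum_hH_h+\epsilon\,g\sum_h|H_h| .\tag{A.1}$$

**Case (i): $h\notin T$.** Let $x$ and $z$ be the random decreases in $y$ and $c$. Expanding the potential gives
$$\phi'-\phi\le xb_h-az-2Px(c-z)+\kappa(xc+z).$$
We have $\mathbb E[x]=\theta_hx_h$ and $\mathbb E[z]=\theta_hz_h$. Lemma 2.2(2), with the diagonal terms counted separately, gives $\mathbb E[xz]\le\theta_hx_hz_h+g\theta_hz_h$. Since $2P\le1$, we may take
$$H_h=G_h+gz_h+\kappa(x_hc+z_h),\qquad G_h=x_hb_h-az_h-2Px_h(c-z_h).$$

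**Case (ii): $h\in T$.** The coefficient of $c$ in the potential does not increase, because $\kappa\le2P$. By Step (iv),
$$\mathbb E[\phi'\mid h]\le b_h-g\sum_{i\in T}(1-\theta_hq_{hi})(b_h-\tilde ad_i)_+ .$$
The right side is affine in $\theta_h$. At $\theta_h=0$ it is at most $(1-y)b_h+\tilde ac\le\phi$. At $\theta_h=1$ it can only increase when we replace $b_h$ by $d_h$ and $\tilde a$ by $a$. So we may take
$$H_h=G_h+\kappa yc,\qquad G_h=d_h-g\sum_{i\in T}(1-q_{hi})(d_h-ad_i)_+-ac-(1-y)b .$$

**The bias term.** Put $R=\Delta L_u$, so that $d_i\le R$ for all $i\in F_u$. While $T=F_u$, every $i\in T$ has $\Delta$ live copies within distance $2R$. Since $P\le1/2$, this implies $r_i\le4R$. Thus, while $T=F_u$, any $h$ with $x_h>0$ has $d_h\le5R$.

The set $T$ first shrinks when such an $h$ is opened. Consequently $b\le5R$ whenever $y<1$, and $b_h\le5R$ whenever $x_h>0$.

It follows that $|H_h|\le6Rx_h$ in Case (i), and $|H_h|\le8R$ in Case (ii). Since $g\sum_hx_h=y$, the second term of (A.1) is at most $14\epsilon\Delta L_uy$.

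**The main term.** Since also $g\sum_hz_h=c$, we have
$$g\sum_hH_h\le g\sum_hG_h+(g+3\kappa)c .$$
Below, $i$ and $t$ are uniform in $T$, and $\rho_i$ and $s_i$ are as in the comparison data. The copies in $T$ contribute
$$g\sum_{h\in T}G_h=c-yac-y(1-y)b-y^2\,\mathbb E_{i,t}(1-q_{ti})(d_t-ad_i)_+ .$$

For the other copies, use
$$g\sum_{h\notin T}q_{hi}=1-y\rho_i=(1-y)+y(1-\rho_i).$$
By (3.8), the average of $b_h$ over $h\notin T$ with weights $q_{hi}$ is at most $\min\{b,\ d_i+(1-Ps_i)r_i\}$. Hence
$$g\sum_{h\notin T}x_hb_h\le y(1-y)b+y^2\,\mathbb E_i(1-\rho_i)\big(d_i+(1-Ps_i)r_i\big).$$
The two linear terms give
$$g\sum_{h\notin T}(-az_h-2Px_hc)=-ac-2Pyc+y^2\,\mathbb E_i\,\rho_i(ad_i+2Pc).$$
For the quadratic term, $2q_{hi}q_{ht}\le q_{hi}^2+q_{ht}^2$ gives
$$g\sum_{h\notin T}2Px_hz_h\le Py\,\mathbb E_i\,s_i(1-y\rho_i)(c+yd_i).$$

Add these four bounds. The terms containing $b$ cancel.

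If $c=0$, then $d_i=0$ for all $i\in T$, and (3.8) forces $(1-\rho_i)r_i=0$. So the sum is at most zero.

If $c>0$, substitute $d_i=cD_i/y$, $r_i=cR_i/y$ and $a-1=\mu+2Py$. Using $\mathbb E_iD_i=1$ and collecting terms gives
$$g\sum_hG_h\le\big[1+3y-(1+y)a-2Py+y\,\mathcal E^u_{v,y}\big]c .$$
The lemma now follows from (2.1). ■

## B Finite Precision

The parameter $v$ is rational, and $A(v)$ and $P(v)$ can be approximated to inverse-polynomial accuracy in polynomial time [6]. Put $\delta=\tau^2/(50|U_0|)$. In Step (ii), use a rational $\hat P\in[P-\delta,P]$, as in [12]. The equation for $r_i$ is piecewise linear in $1/r_i$, so all the $r_i$ and $q_{hi}$ are rationals of polynomial length. In Step (iv), use a rational within $\delta$ of $a_u$.

Since $\hat P\le P$, the comparison data remain admissible for $v$. In Appendix A, the factor $1-Ps_i$ multiplying $r_i$ grows by at most $\delta$. As $\sigma_i\ge0$, we have $\mathbb E_i(1-\rho_i)R_i\le2$. So the drift of $\phi_u$ grows by at most $2\delta c_u$.

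The approximation in Step (iv) affects only copies with $|b_h-a_ud_i|\le\delta d_i$. It adds at most $\delta c_u$ to the bound on $\phi_u'$.

Finally, $\sum_h\nu_h\ge1/2$. Each iteration therefore adds an expected error of at most $5\delta L$. Over at most $|U_0|$ iterations the total is at most $\tau^2L/10$, as allowed in Lemma 3.6.
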